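# MULTISTEP QUADRATIC CONVERGENCE OF NEWTON-TYPE METHODS WITH ADJUSTED DUAL ITERATES ON GENERIC DEGENERATE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Izmailov, and Scheck proposed to counter the attraction of Newton-type methods to critical Lagrange multipliers by recomputing the dual iterate from the primal one. They left convergence of the resulting methods open. Their estimate can be exactly critical at points arbitrarily close to the solution, but we show that it generically restores fast convergence all the same. Consider a smooth problem with fewer equality constraints than variables, and a stationary point at which the constraint Jacobian has rank deficiency $d$. Confine the estimate to a ball containing a multiplier in its interior. Unless the second derivatives at this point belong to a closed semialgebraic set of measure zero, the adjusted Levenberg–Marquardt, LP-Newton, and safeguarded stabilized SQP methods converge from every nearby primal point. The error is squared, up to a constant, in any $d+1$ consecutive iterations. For every $d\ge1$, the number $d+1$ cannot be reduced for the Levenberg–Marquardt method on an open set of problems. We also treat nongeneric data, under 2-regularity and curvature assumptions, by cycling a weight in the estimate, and we give a globalization.

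**Key words.** equality constraints, critical multipliers, multiplier estimates, multistep quadratic convergence, genericity, Newton-type methods

**AMS subject classifications.** 90C30, 90C55, 65K05, 14P10

## 1. Introduction

When the constraint gradients at a stationary point are linearly dependent, the multipliers form an affine set of positive dimension. Some of them are usually critical, which means that the reduced Hessian of the Lagrangian is singular. Newton iterates tend to approach precisely these multipliers, and they then converge only linearly; see the survey [12].

Stabilization does not remove this difficulty. The stabilized sequential quadratic programming (sSQP) method [11, 15], the Levenberg–Marquardt (LM) method [4, 18], and the LP-Newton (LP-N) method [3] converge fast when started near a noncritical multiplier, but all three can be attracted to a critical one [9]. The multiplier corrections in [5, 16] and the recent one in [17] are analyzed under second-order sufficiency or noncriticality. A different route is to identify the rank of the Jacobian and change the system being solved, either by pinning down one multiplier [10] or by deflation [13].

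Fischer, Izmailov, and Scheck [6] proposed a remedy that needs no rank decisions and leaves the Newton-type step unchanged. Before each step, the dual iterate is replaced by an explicit function $\widetilde\lambda(x)$ of the primal iterate. In their experiments this eliminated convergence to critical multipliers, and the technique was later extended to inequality constraints [7].

The theory in [6] does not establish convergence of these methods. It shows that $\widetilde\lambda(x)$ stays away from a given critical multiplier when $x$ lies in a narrow cone around an associated direction [6, Theorem 3.4]. The convergence result [6, Theorem 4.1], however, requires the estimate to stay away from all critical multipliers on a whole neighborhood. This gap is pointed out in [6, section 4]. To the best of our knowledge, it has remained open.

We show that this requirement can fail, for $\widetilde\lambda$ and for a whole class of similar estimates, and that it is not needed. We use two safeguards: the estimate is confined to a ball, and an excessively long sSQP step is replaced by an LM step. Suppose that there are fewer constraints than variables and that the constraint Jacobian at a stationary point $\bar x$ has rank deficiency $d$. Our main result, Theorem 4.3, states that for generic second derivatives at $\bar x$, all three methods satisfy

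$$\|x^{k+d+1}-\bar x\|\le C\|x^k-\bar x\|^2\qquad\text{for all }k,$$

from **every** starting point near $\bar x$. No dual starting point and no second-order sufficient condition is involved.

The reason is that a slow step aligns the error with the null space of a singular reduced Hessian, much as in inverse iteration [14]. The next estimate is computed from this aligned error. Consecutive slow steps therefore produce a *chain* of critical multipliers, each obtained from a null vector of the preceding one. The core of the paper is the proof that generically no chain has more than $d$ members.

Section 2 describes the setting and the algorithm. Section 3 reduces the rate of convergence to the length of chains, and section 4 bounds this length for generic data. Section 5 shows that the resulting rate is sharp. Section 6 treats nongeneric data, section 7 gives a globalization, and section 8 concludes.

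## 2. Problem setting and preliminaries

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have locally Lipschitz second derivatives. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and let $L_x$ and $L_{xx}$ be its gradient and Hessian in $x$. For $u=(x,\lambda)$, set

$$\Phi(u)=(L_x(x,\lambda),\,h(x)),\qquad \sigma(u)=\|\Phi(u)\|.$$

The Jacobian $\Phi'(u)$ is symmetric. Norms are Euclidean unless indicated otherwise.

Let $\bar x$ be a stationary point, so that $\Lambda(\bar x)=\{\lambda\mid\Phi(\bar x,\lambda)=0\}$ is nonempty. Put

$$d=l-\operatorname{rank}h'(\bar x),\qquad m=\dim\ker h'(\bar x)=n-l+d.$$

Let $P$ and $\Pi$ be the orthogonal projectors onto $(\operatorname{im}h'(\bar x))^\perp$ and $\ker h'(\bar x)$, respectively. If $\lambda^\circ$ is the multiplier of least norm, then $P\lambda^\circ=0$ and $\Lambda(\bar x)=\lambda^\circ+\operatorname{im}P$.

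For $\lambda\in\Lambda(\bar x)$, the reduced Hessian $\mathcal H(\lambda)$ is the symmetric operator $\xi\mapsto\Pi L_{xx}(\bar x,\lambda)\xi$ on $\ker h'(\bar x)$. It is affine in $\lambda$. The multiplier $\lambda$ is *critical* if $\mathcal H(\lambda)\xi=0$ for some unit vector $\xi\in\ker h'(\bar x)$. We then call $(\lambda,\xi)$ a *critical pair*.

The estimate introduced in [6] is

$$\widetilde\lambda(x)=\big(h'(x)h'(x)^\top\big)^{-1}\big(h(x)-h'(x)f'(x)\big). \tag{2.2}$$

It can be undefined or unbounded near $\bar x$, and this can destroy convergence [6, Example 5.3]. We therefore fix $R>0$ and, for a weight $c>0$, let $\widetilde\Lambda_c(x)$ be the solution set of the convex problem

$$\underset{\lambda}{\text{minimize}}\quad \tfrac12\|L_x(x,\lambda)\|^2-c\langle\lambda,h(x)\rangle\quad\text{subject to}\quad\|\lambda\|\le R. \tag{2.3}$$

This set is never empty. Moreover, $\widetilde\Lambda_1(x)=\{\widetilde\lambda(x)\}$ whenever (2.2) is defined and has norm at most $R$. Weights other than $1$ are needed only for section 6. In sections 3–6 we assume that

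$$R>\|\lambda^\circ\|, \tag{2.4}$$

and we write $\Lambda_R=\{\lambda\in\Lambda(\bar x)\mid\|\lambda\|\le R\}$.

At a point $u$ with $\sigma=\sigma(u)>0$, a *Newton-type step* $v\in\mathbb R^n\times\mathbb R^l$ is any of the following. The parameters $\tau\in[1,2]$ and $\Gamma>0$ are fixed.

- **LM:** $v$ minimizes $\|\Phi(u)+\Phi'(u)v\|^2+\sigma^\tau\|v\|^2$.
- **LP-N:** $(v,\gamma)$ minimizes $\gamma$ subject to $\|\Phi(u)+\Phi'(u)v\|_\infty\le\gamma\|\Phi(u)\|_\infty^2$ and $\|v\|_\infty\le\gamma\|\Phi(u)\|_\infty$.
- **Safeguarded sSQP:** $v=(\xi,\eta)$ satisfies $\Phi(u)+\Phi'(u)v=(0,\sigma\eta)$ and $\|v\|\le\Gamma\sigma$. If there is no such $v$, the LM step is taken.

If $\sigma(u)=0$, we set $v=0$.

**Algorithm 2.1.** Choose $x^0$ and weights $c_k>0$ (by default, $c_k=1$). For $k=0,1,\dots$:

1. Choose $\lambda^k\in\widetilde\Lambda_{c_k}(x^k)$.
2. Compute a Newton-type step at $(x^k,\lambda^k)$, and add its primal part to $x^k$ to obtain $x^{k+1}$.

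The next example shows why the analysis cannot rest on avoiding critical multipliers.

*Example 2.2.* Let $n=3$, $l=1$, $h(x)=\|x\|^2/2$, and $\bar x=0$. Consider any estimate $E(f'(x),h(x),h'(x))$ such that:

- $E$ is continuous where its last argument is nonzero;
- replacing $f$ by $f+\mu h$ shifts the estimate by $-\mu$, as it shifts the multipliers;
- for $f=0$, the estimate is bounded in absolute value by some $M$ on a punctured neighborhood of $0$.

The estimate (2.2) has these properties with $M=1/2$.

Let $f(x)=\langle Ax,x\rangle/2$, where $A$ is symmetric with eigenvalues satisfying $a_1+M<a_2<a_3-M$. Along an eigenvector for $a_i$, the estimate is within $M$ of $-a_i$. By continuity, it equals the critical multiplier $-a_2$ somewhere on every small sphere around $0$. This happens although all large multipliers satisfy the second-order sufficient condition.

For (2.2), the primal sSQP matrix $A+\widetilde\lambda(x)I+xx^\top/\sigma$ has positive determinant along the first eigenvector and negative determinant along the second. It is thus singular somewhere on every small sphere, which is why the sSQP step is safeguarded.

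## 3. Chains of critical multipliers

In this section $t=\|x-\bar x\|$. All $O$-estimates refer to $x\to\bar x$ with a fixed weight $c$. They are uniform over $\lambda\in\widetilde\Lambda_c(x)$ and over the Newton-type steps at $(x,\lambda)$.

### 3.1. The estimate near a stationary point

Every $\lambda\in\widetilde\Lambda_c(x)$ satisfies, with some $\nu$,

$$c\,h(x)-h'(x)L_x(x,\lambda)=\nu\lambda,\qquad\nu\ge0,\qquad\nu(R-\|\lambda\|)=0. \tag{3.1}$$

**Lemma 3.1.** *For $\lambda\in\widetilde\Lambda_c(x)$, it holds that*

$$L_x(x,\lambda)=O(t),\qquad\operatorname{dist}(\lambda,\Lambda(\bar x))=O(t),\qquad\nu=O(t^2).$$

*Proof.* Let $\delta=\operatorname{dist}(\lambda,\Lambda(\bar x))=\|(I-P)\lambda-\lambda^\circ\|$. Since $L_x(x,\lambda)=h'(\bar x)^\top(\lambda-\lambda^\circ)+O(t)$, we have $\delta=O(\|L_x(x,\lambda)\|+t)$. Compare the objective values in (2.3) at $\lambda$ and $\lambda^\circ$. Using $Ph(x)=O(t^2)$, we get

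$$\tfrac12\|L_x(x,\lambda)\|^2\le O(t^2)+c\langle\lambda-\lambda^\circ,h(x)\rangle=O(t^2+t\delta).$$

The first two estimates follow.

Since $Ph'(x)=O(t)$, applying $P$ to (3.1) gives $\nu P\lambda=O(t^2)$. If $\nu>0$, then $\|\lambda\|=R$, while $(I-P)\lambda=\lambda^\circ+O(t)$. By (2.4), $\|P\lambda\|$ is then bounded away from zero. Hence $\nu=O(t^2)$. ∎

For a unit vector $\xi\in\ker h'(\bar x)$, define

$$\mathcal A_c(\xi)=\operatorname*{argmin}_{\mu\in\Lambda_R}\Big\|\mathcal H(\mu)\xi-\frac c2\xi\Big\|. \tag{3.2}$$

By convexity, a point $\lambda\in\Lambda_R$ belongs to $\mathcal A_c(\xi)$ if and only if

$$\Big\langle(\mathcal H(\mu)-\mathcal H(\lambda))\xi,\ \frac c2\xi-\mathcal H(\lambda)\xi\Big\rangle\le0\qquad\text{for all }\mu\in\Lambda_R. \tag{3.3}$$

**Lemma 3.2.** *Let $0<t_k=\|x^k-\bar x\|\to0$ and $(x^k-\bar x)/t_k\to\xi\in\ker h'(\bar x)$. If $\lambda^k\in\widetilde\Lambda_c(x^k)$ and $\lambda^k\to\lambda$, then $\lambda\in\mathcal A_c(\xi)$.*

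*Proof.* By Lemma 3.1, $\lambda\in\Lambda_R$, and along a subsequence $L_x(x^k,\lambda^k)/t_k\to y$ and $\nu_k/t_k^2\to\bar\nu\ge0$. Here $\bar\nu=0$ unless $\|\lambda\|=R$.

Since $\Pi L_x(\bar x,\lambda^k)=0$, we have $\Pi y=\mathcal H(\lambda)\xi$. Dividing (3.1) by $t_k$ and passing to the limit gives $h'(\bar x)y=0$. Thus $y=\mathcal H(\lambda)\xi$.

Now apply $P$ to (3.1) and divide by $t_k^2$. In the limit,

$$Ph''(\bar x)[\xi,\,c\xi/2-y]=\bar\nu P\lambda.$$

For $\mu\in\Lambda_R$ we have $\mu-\lambda\in\operatorname{im}P$. The left-hand side of (3.3) therefore equals $\bar\nu\langle\lambda,\mu-\lambda\rangle$, which is nonpositive. ∎

### 3.2. Consecutive slow steps

**Definition 3.3.** A *chain of length $N$* with weights $c_1,\dots,c_{N-1}$ is a sequence of critical pairs $(\lambda_j,\xi_j)$, $j=1,\dots,N$, such that

$$\lambda_1\in\Lambda_R,\qquad\lambda_{j+1}\in\mathcal A_{c_j}(\xi_j)\quad(j<N).$$

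If no weights are mentioned, they equal $1$. A *loop* is a critical pair $(\lambda,\xi)$ with $\lambda\in\mathcal A_c(\xi)$.

By (3.3), being a loop does not depend on $c$. A loop therefore generates chains of every length, with any weights.

**Lemma 3.4.** *Assume that there are no loops. Let $\lambda\in\widetilde\Lambda_c(x)$, let $v$ be a Newton-type step at $u=(x,\lambda)$, and let $x_+$ be the primal part of $u+v$.*

(a) *It holds that $t=O(\sigma(u))$ and $v=O(t)$.*

(b) *Suppose that, along a sequence of such data with $t\downarrow0$,*

$$\lambda\to\bar\lambda,\qquad\frac{\|x_+-\bar x\|}{t^2}\to\infty,\qquad\frac{x_+-\bar x}{\|x_+-\bar x\|}\to\bar\xi.$$

*Then $(\bar\lambda,\bar\xi)$ is a critical pair.*

*Proof.* Let $\hat u=(\bar x,\hat\lambda)$, where $\hat\lambda$ is the projection of $\lambda$ onto $\Lambda(\bar x)$. By Lemma 3.1,

$$u-\hat u=O(t),\qquad\Phi(u)=\Phi'(u)(u-\hat u)+O(t^2). \tag{3.4}$$

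(a) Suppose that $\sigma(u)/t\to0$ along some sequence. Pass to a subsequence with $\lambda\to\bar\lambda$ and $(u-\hat u)/t\to(\xi,\eta)$. Then $\|\xi\|=1$, and (3.4) gives $\Phi'(\bar x,\bar\lambda)(\xi,\eta)=0$. Hence $(\bar\lambda,\xi)$ is a critical pair. By Lemma 3.2 it is a loop, a contradiction. Thus $\sigma=\sigma(u)$ is of exact order $t$.

We next show that

$$v=O(t),\qquad\Phi'(u)\big(\Phi(u)+\Phi'(u)v\big)=O(t^2). \tag{3.5}$$

For LM, comparison with $\hat u-u$ gives $\sigma^\tau\|v\|^2\le O(t^4)+\sigma^\tau O(t^2)$, so $v=O(t)$. By the normal equations, the second expression in (3.5) equals $-\sigma^\tau v=O(t^2)$. For LP-N, the step $\hat u-u$ is feasible with $\gamma=O(1)$. Hence $v=O(t)$ and $\Phi(u)+\Phi'(u)v=O(t^2)$. An accepted sSQP step satisfies these last two estimates by definition.

(b) Write $u+v-\hat u=(x_+-\bar x,\eta)$, and set $w=(x_+-\bar x,(I-P)\eta)$. Since $\eta=O(t)$,

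$$\Phi'(u)(0,P\eta)=(h'(x)^\top P\eta,\,0)=O(t^2).$$

Together with (3.4) and (3.5), this yields $\Phi'(u)^2w=O(t^2)=o(\|w\|)$.

Let $(\xi^*,\eta^*)$ be an accumulation point of $w/\|w\|$. It is annihilated by $\Phi'(\bar x,\bar\lambda)^2$, and hence by the symmetric matrix $\Phi'(\bar x,\bar\lambda)$. Also $P\eta^*=0$. If $\xi^*=0$, then $h'(\bar x)^\top\eta^*=0$ and so $\eta^*=0$, which is impossible. Therefore $\bar\xi=\xi^*/\|\xi^*\|$, and $(\bar\lambda,\bar\xi)$ is a critical pair. ∎

**Theorem 3.5.** *Let the weights in Algorithm 2.1 have period $N$, and assume that there is no chain of length $N$ with weights $c_1,\dots,c_{N-1}$. Then there is $C>0$ such that, for every $x^0$ close enough to $\bar x$, the iterates converge to $\bar x$ and satisfy $\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|$ for all $k$. Moreover,*

$$\|x^{k+N}-\bar x\|\le C\|x^k-\bar x\|^2 \tag{3.6}$$

*for all multiples $k$ of $N$. If the weights are constant, (3.6) holds for all $k$.*

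*Proof.* Put $t_j=\|x^j-\bar x\|$. There are no loops, so $t_{j+1}=O(t_j)$ by Lemma 3.4(a). It suffices to prove that $t_N=O(t_0^2)$ as $x^0\to\bar x$, since all assertions then follow by induction.

Otherwise there is a sequence of runs with $t_0\to0$ and $t_N/t_0^2\to\infty$. For $j=1,\dots,N$ we have $t_N=O(t_j)$ and $t_{j-1}=O(t_0)$. Hence $t_j/t_{j-1}^2\to\infty$.

Pass to a subsequence of runs along which $\lambda^{j-1}\to\lambda_j\in\Lambda_R$ and $(x^j-\bar x)/t_j\to\xi_j$ for $j=1,\dots,N$. Each $(\lambda_j,\xi_j)$ is a critical pair by Lemma 3.4(b). For $j<N$, Lemma 3.2 gives $\lambda_{j+1}\in\mathcal A_{c_j}(\xi_j)$. This is a chain of length $N$, a contradiction. ∎

*Remark 3.6.* If $\Lambda_R$ contains no critical multiplier, the theorem applies with $N=1$. It then gives quadratic convergence from a full neighborhood, without the 2-regularity assumption used in [6, section 5].

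## 4. The generic length of chains

In this section all weights equal $1$. Identify $\ker h'(\bar x)$ with $\mathbb R^m$ and $\Lambda(\bar x)$ with $\mathbb R^d$ isometrically, taking $\lambda^\circ$ as the origin. Then $\Lambda_R$ becomes a ball $\Omega$ of radius $\rho>0$ centered at $0$. The reduced Hessian becomes an element of the space $\Theta$ of affine maps from $\mathbb R^d$ to the space $\mathcal S^m$ of symmetric matrices. Let $D=\dim\Theta$.

Critical pairs typically form a family of dimension at most $d-1$, and each further member of a chain should cost one dimension. The difficulty is that all members involve the same map $\mathcal H$, so the conditions might be dependent.

All sets below are semialgebraic. We use two standard facts [2, Chapter 4]:

- A semialgebraic map does not increase dimension.
- If $B_k$ is the set of points over which a semialgebraic map on $X$ has a fiber of dimension $k\ge0$, then $B_k$ is semialgebraic and $\dim X=\max_k(\dim B_k+k)$.

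In particular, two sets over the same base can be compared fiber by fiber.

Equip $\mathcal S^m$ with the trace inner product. Write $a\odot b=(ab^\top+ba^\top)/2$, so that $\langle H,a\odot b\rangle=\langle Ha,b\rangle$. For a subspace $T\subset\mathbb R^m$, let $T\odot\mathbb R^m$ be the span of all $a\odot b$ with $a\in T$ and $b\in\mathbb R^m$.

**Lemma 4.1.** *Let $\mathcal Z\subset\mathcal S^m$ and $T\subset\mathbb R^m$ be subspaces, let $V$ be a complement of $T$, and put $\mathcal W=\mathcal Z+T\odot\mathbb R^m$. For $v\notin T$, define*

$$e(v)=\dim\{w\mid v\odot w\in\mathcal W\}-\dim T\ \ge0.$$

*Then, for every integer $e\ge1$:*

(a) *the unit vectors $v\in V$ with $e(v)=e$ form a set of dimension at most $\dim\mathcal Z-e$;*

(b) *the unit vectors $v\notin T$ with $e(v)=e$ form a set of dimension at most $\dim\mathcal Z+\dim T-e$.*

*Proof.* Let $Q$ be the orthogonal projector onto $T^\perp$. Then $v\odot w\in\mathcal W$ if and only if $Qv\odot Qw\in Q\mathcal ZQ$.

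Consider the pairs $(v,w)\in V\times V$ with this property, where $\|v\|=1$ and $w\ne0$. A nonzero product of two linear forms determines its factors up to order and scaling. So the map $(v,w)\mapsto Qv\odot Qw$ has finite fibers on these pairs, and they form a set of dimension at most $\dim\mathcal Z$. The fiber of this set over a vector $v$ with $e(v)=e$ has dimension $e$. This proves (a).

Assertion (b) follows because $e(v)$ depends only on the line spanned by the $V$-component of $v$. ∎

**Theorem 4.2.** *Let $0\le d<m$. The maps $\mathcal H\in\Theta$ that admit a chain of length $d+1$ form a closed semialgebraic set of dimension less than $D$.*

*Proof.* The set is semialgebraic by quantifier elimination, and it is closed by (3.3) and compactness. Call a subset of $\Theta$ *small* if it lies in a semialgebraic set of dimension less than $D$.

*Step 1: Linear equations for $\mathcal H$.* Let

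$$G=\{(\lambda,\nu)\in\Omega\times\mathbb R_+\mid\nu(\rho-\|\lambda\|)=0\},\qquad\dim G=d.$$

By the optimality conditions for (3.2), points $\lambda_j\in\Omega$ and unit vectors $\xi_j$ form a chain of length $s$ if and only if there are vectors $z_j$ and numbers $\nu_j$ with $(\lambda_{j+1},\nu_j)\in G$ such that

$$\mathcal H(\lambda_j)\xi_j=0\qquad(j\le s), \tag{4.1}$$

$$\mathcal H(\lambda_{j+1})\xi_j=\xi_j/2-z_j\qquad(j<s), \tag{4.2}$$

$$\langle\mathcal H(\lambda)\xi_j,z_j\rangle=\nu_j\langle\lambda_{j+1},\lambda-\lambda_j\rangle\quad\text{for all }\lambda\in\mathbb R^d\qquad(j<s). \tag{4.3}$$

The list $\omega$ of all $\lambda_j,\xi_j,z_j,\nu_j$ is the *record* of the chain. For a fixed record, the solutions $\mathcal H$ of (4.1)–(4.3) form an affine space $\Theta_\omega$. We consider only records with $\Theta_\omega\ne\emptyset$.

Suppose that $\lambda_1,\dots,\lambda_s$ are affinely independent. Complete them in any way to an affine basis $\mu_1,\dots,\mu_{d+1}$ of $\mathbb R^d$, with $\mu_i=\lambda_i$ for $i\le s$. The matrices $H_i=\mathcal H(\mu_i)$ are coordinates on $\Theta$. It suffices to impose (4.3) at the points $\mu_i$, and then each equation involves only one $H_i$. Define

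$$T_i^s=\operatorname{span}\{\xi_j\mid j\in\{i-1,i\},\ 1\le j<s\},\qquad\mathcal W_i^s=\operatorname{span}\{\xi_j\odot z_j\mid j<s\}+T_i^s\odot\mathbb R^m.$$

Apart from $H_s\xi_s=0$, the equations prescribe exactly the orthogonal projection of each $H_i$ onto $\mathcal W_i^s$. Note that $T_i^s=\{0\}$ for $i>s$.

*Step 2: Regular chains.* Call a chain of length $s$ *regular* if:

- $\lambda_1,\dots,\lambda_s$ are affinely independent and $\xi_1,\dots,\xi_s$ are linearly independent;
- $z_j\ne\xi_j/2$ for all $j<s$;
- for all $k\le s$ and $i\le d+1$, the inclusion $\xi_k\odot w\in\mathcal W_i^k$ implies $w\in T_i^k$.

Regularity depends only on the record. The last condition, with $k=s$, has the following consequence.

> **(F)** As $\mathcal H$ ranges over $\Theta_\omega$, the vectors $g_i=H_i\xi_s$, $i\ne s$, range independently over affine spaces parallel to $(T_i^s)^\perp$.

Indeed, $\langle g_i,w\rangle$ is constant on $\Theta_\omega$ exactly when $\xi_s\odot w\in\mathcal W_i^s$. The codimension in $\Theta_\omega$ of a condition on the $g_i$ can therefore be computed in the variables $g_i$.

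For a regular chain we also have

$$|J|+\dim\bigcap_{i\in J}T_i^s\le s\qquad\text{for every nonempty }J\subset\{1,\dots,s-1\}. \tag{4.4}$$

This is clear if the intersection has dimension at most $1$. By linear independence of the $\xi_j$, dimension $2$ occurs only for $J=\{i\}$ with $i\ge2$, and then $s\ge3$.

Let $X_s$ be the set of pairs $(\mathcal H,\omega)$, where $\omega$ is a regular record of length $s$ and $\mathcal H\in\Theta_\omega$. We prove by induction on $s=1,\dots,d+1$ that

$$\dim X_s\le D+d-s,\ \text{ and, outside a small set of }\mathcal H,\text{ all chains of length }s\text{ are regular.} \tag{4.5}$$

The case $s=d+1$ gives the theorem.

Every chain of length $1$ is regular. Its record has $d+m-1$ parameters, and (4.1) imposes $m$ independent equations. So (4.5) holds for $s=1$.

The maps $\mathcal H$ that have a loop form a small set. Indeed, a loop is described by $(\lambda,\nu)\in G$ and a unit vector $\xi$, which is $d+m-1$ parameters. Equations (4.1) and (4.3), with $z=\xi/2$, prescribe $H_1\xi$ and the numbers $\langle H_i\xi,\xi\rangle$ for $i=2,\dots,d+1$. These are $m+d$ independent equations.

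Now let $1\le s\le d$ and assume (4.5). We examine all ways of extending a regular chain of length $s$. Let $\mathcal F$ be the affine hull of $\lambda_1,\dots,\lambda_s$.

*Step 3: Extensions with $\lambda_{s+1}\in\mathcal F$ occur only for a small set of $\mathcal H$.* For $s=1$ such an extension gives a loop, so let $s\ge2$. By (4.5), it suffices to show that the maps concerned have codimension at least $d-s+1$ in each $\Theta_\omega$.

The point $\lambda_{s+1}$ also minimizes $\|\mathcal H(\cdot)\xi_s-\xi_s/2\|$ over $\Omega\cap\mathcal F$. On $\mathcal F$, the map $\mathcal H(\cdot)\xi_s$ is determined by $g_1,\dots,g_{s-1}$. Since the projection onto a convex set is unique, these vectors determine $z_s$.

They also determine $\nu_s\lambda_{s+1}$. Indeed, by (4.3) they determine the function $\nu_s\langle\lambda_{s+1},\cdot-\lambda_s\rangle$ on $\Omega\cap\mathcal F$, a set with more than one point. If $\nu_s=0$, this function vanishes. If $\nu_s>0$, its unique maximizer is $\lambda_{s+1}$, so it determines first $\lambda_{s+1}$ and then $\nu_s$.

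Suppose that $z_s\ne0$. For fixed $g_1,\dots,g_{s-1}$, equation (4.3) confines each of $g_{s+1},\dots,g_{d+1}$ to a given hyperplane. By (F), this has codimension $d-s+1$.

Suppose that $z_s=0$. Then $\xi_s/2=\sum_{i\in J}\alpha_ig_i$ for a nonempty $J\subset\{1,\dots,s-1\}$ and nonzero $\alpha_i$. For fixed coefficients, this system has rank $m-\dim\bigcap_{i\in J}T_i^s$ by (F). Allowing for the $|J|$ coefficients and using (4.4), we obtain codimension at least $m-s\ge d-s+1$.

*Step 4: Adding $\lambda_{s+1}\notin\mathcal F$ does not increase the dimension.* Let $Y_s$ be the set of pairs $(\mathcal H,\omega')$ with $\omega'=(\omega,\lambda_{s+1},\nu_s,z_s)$ such that $(\mathcal H,\omega)\in X_s$, $(\lambda_{s+1},\nu_s)\in G$, $\lambda_{s+1}\notin\mathcal F$, and (4.2)–(4.3) hold for $j=s$. We claim that

$$\dim Y_s\le\dim X_s\le D+d-s. \tag{4.6}$$

Fix $\omega$ and $(\lambda_{s+1},\nu_s)$, and take $\mu_{s+1}=\lambda_{s+1}$. The vector $z_s$ is determined by $\mathcal H$, and $\dim G=d$. So it suffices to show that the admissible $\mathcal H$ have codimension at least $d$ in $\Theta_\omega$.

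By (F), $z_s=\xi_s/2-g_{s+1}$ is a free variable in $\mathbb R^m$. Equation (4.3) at $\mu_{s+1}$ prescribes $\langle\xi_s/2-z_s,z_s\rangle$. It thus confines $z_s$ to a sphere, possibly a point or empty. For each of the $d-1$ indices $i\ne s,s+1$, equation (4.3) prescribes $\langle g_i,z_s\rangle$. This is a nontrivial condition on $g_i$ unless $z_s\in T_i^s$.

Let $J$ be the set of those indices $i\ne s,s+1$ with $z_s\in T_i^s$. It remains to check that the points of the sphere with a given $J$ have codimension at least $|J|+1$ in $\mathbb R^m$.

- If $J=\emptyset$, this is clear.
- The point $z_s=0$ has codimension $m>d\ge|J|+1$.
- Otherwise $J\subset\{1,\dots,s-1\}$, and $z_s$ lies in a nonzero subspace of dimension at most $s-|J|$, by (4.4). The sphere meets this subspace in a set of dimension at most $s-|J|-1\le m-|J|-1$.

This proves (4.6).

*Step 5: Adding the direction $\xi_{s+1}$.* Fix $\omega'$, and let $\Theta_{\omega'}$ be the corresponding fiber of $Y_s$, which is an affine space. Put $y=\xi_s/2-z_s=H_{s+1}\xi_s$.

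If $y=0$, then $\lambda_s$ and $\lambda_{s+1}$ give the same value in (3.2), so $(\lambda_s,\xi_s)$ is a loop. We may therefore assume that $y\ne0$. Taking $\mu=\lambda_s$ in (3.3) gives $\langle y,\xi_s\rangle\ge2\|y\|^2>0$. Hence $V=y^\perp$ is a complement of $T_{s+1}^{s+1}=\mathbb R\xi_s$. The new direction $v=\xi_{s+1}$ must satisfy $H_{s+1}v=0$, and by symmetry of $H_{s+1}$ this forces $v\in V$.

For each $i$ we have $\mathcal W_i^{s+1}=\mathcal Z_i+T_i^{s+1}\odot\mathbb R^m$, where $\mathcal Z_i$ is spanned by the $\xi_j\odot z_j$ with $j\le s$ and $j\notin\{i-1,i\}$. Thus

$$\dim\mathcal Z_i+\dim T_i^{s+1}\le s.$$

Let $e_i(\cdot)$ be the function in Lemma 4.1 for these subspaces. On $\Theta_{\omega'}$, the matrix $H_{s+1}$ ranges over a translate of $(\mathcal W_{s+1}^{s+1})^\perp$. The system $H_{s+1}v=0$ therefore has rank $m-1-e_{s+1}(v)$ there. We count the pairs $(\mathcal H,v)$ in three cases.

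(i) *$e_{s+1}(v)=e\ge1$.* By Lemma 4.1(a), such $v$ form a set of dimension at most $s-1-e$. The pairs form a set of dimension at most

$$\dim\Theta_{\omega'}+(s-1-e)-(m-1-e)=\dim\Theta_{\omega'}+s-m.$$

(ii) *$e_{s+1}(v)=0$, but the extended chain is not regular.* Then either $v\in\operatorname{span}\{\xi_1,\dots,\xi_s\}$, or $v$ lies outside this span and $e_i(v)\ge1$ for some $i$. By Lemma 4.1(b), such $v$ form a set of dimension at most $s-1$. We obtain the same bound as in (i).

(iii) *The extended chain is regular.* Then $e_{s+1}(v)=0$, and $v$ lies on the unit sphere of $V$. The pairs form a set of dimension at most

$$\dim\Theta_{\omega'}+(m-2)-(m-1)=\dim\Theta_{\omega'}-1.$$

Now let $\omega'$ vary. By (4.6), cases (i) and (ii) give a set of dimension at most $D+d-m<D$, so they occur only for a small set of $\mathcal H$. Case (iii) gives $\dim X_{s+1}\le D+d-s-1$. Together with Step 3, this proves (4.5) for $s+1$. ∎

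We can now state the main result.

**Theorem 4.3.** *Let $l<n$. Fix $\bar x$, values of $f'(\bar x)$ and $h'(\bar x)$ with $f'(\bar x)\in\operatorname{im}h'(\bar x)^\top$, and $R$ satisfying (2.4). Let $d=l-\operatorname{rank}h'(\bar x)$. Then there is a closed semialgebraic set $\mathcal E\subset(\mathcal S^n)^{l+1}$ of measure zero with the following property.*

*Consider any problem (2.1) with $h(\bar x)=0$, with these first derivatives, and with $(f''(\bar x),h_1''(\bar x),\dots,h_l''(\bar x))\notin\mathcal E$. There are $\varepsilon,C>0$ such that every sequence generated by Algorithm 2.1 with unit weights and $\|x^0-\bar x\|\le\varepsilon$ converges to $\bar x$, and for all $k$,*

$$\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|,\qquad\|x^{k+d+1}-\bar x\|\le C\|x^k-\bar x\|^2.$$

*Proof.* The inequality $l<n$ means that $d<m$. The linear map taking the second derivatives to $\mathcal H\in\Theta$ is onto: choose $h''(\bar x)$ to produce the linear part of $\mathcal H$, and then $f''(\bar x)$ to produce its constant part. Let $\mathcal E$ be the preimage of the set in Theorem 4.2, and apply Theorem 3.5 with $N=d+1$. ∎

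In particular, the conclusion holds with probability one if, given the first derivatives, the second derivatives have a density. The range $l<n$, with arbitrary rank, contains all dimensions reported in the random experiments of [6, section 6].

## 5. Sharpness of the rate

In this section $f$ and $h_1,\dots,h_l$ are homogeneous quadratic functions and $\bar x=0$. Then $d=l$, and the problem is determined by $\mathcal H(\lambda)=f''(0)+\sum_i\lambda_ih_i''(0)$. Completing the square in (2.3) shows that $\widetilde\Lambda_1(x)=\mathcal A_1(x/\|x\|)$ for $x\ne0$.

**Theorem 5.1.** *Let $l\ge1$, $n=2l$, and $R\ge l$. There is a nonempty open set of such problems, each with the following property. For some $\xi_0\ne0$ and $\beta>0$, Algorithm 2.1 with unit weights, LM steps with $\tau=2$, and $x^0=t\xi_0$ satisfies*

$$\|x^l\|\ge\beta\|x^0\|\qquad\text{for all small }t>0.$$

Thus $d+1$ cannot be replaced by $d$ in Theorem 4.3, whatever null set is excluded.

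*Proof.* *Construction of a stable chain.* Let $q_1,\dots,q_l$ be a basis of $\mathbb R^l$ consisting of unit vectors with positive mutual inner products. Let $p_1,\dots,p_l$ be the dual basis. Define

$$\lambda_1=0,\qquad\lambda_{j+1}=\lambda_j+\frac{q_j}{2+2\|p_j\|^2},\qquad\psi_j(\lambda)=\langle q_j,\lambda-\lambda_j\rangle.$$

Then $\|\lambda_j\|<R$, and $\psi_j(\lambda_i)\ne0$ for $i\ne j$. Set

$$S(\lambda)=\sum_{j=1}^l\psi_j(\lambda)p_jp_j^\top,\qquad K(\lambda)=\sum_{j=1}^l(\lambda-\lambda_j)p_j^\top,\qquad\mathcal H_\epsilon(\lambda)=\begin{pmatrix}S(\lambda)&K(\lambda)^\top\\K(\lambda)&\epsilon^{-1}I\end{pmatrix}.$$

We seek multipliers $\mu_1,\dots,\mu_l$ and vectors $\xi_j=(a_j,\epsilon w_j)$, $j=0,\dots,l$, normalized by $a_0=q_1$ and $\langle p_j,a_j\rangle=1$ for $j\ge1$, such that

$$\mathcal H_\epsilon(\mu_j)\xi_j=0,\qquad\mu_j\text{ is a stationary point of }\|\mathcal H_\epsilon(\cdot)\xi_{j-1}-\xi_{j-1}/2\|^2\qquad(j=1,\dots,l). \tag{5.1}$$

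These are $3l^2$ equations in $3l^2$ unknowns. They extend polynomially to $\epsilon=0$, because

$$\mathcal H_\epsilon(\lambda)(a,\epsilon w)=\big(S(\lambda)a+\epsilon K(\lambda)^\top w,\ K(\lambda)a+w\big).$$

For $\epsilon=0$ and $a=q_j$, the stationarity condition for $\mu$ reads

$$(I+\|p_j\|^2q_jq_j^\top)(\mu-\lambda_j)=q_j/2-w. \tag{5.2}$$

Hence (5.1) is solved at $\epsilon=0$ by $w_0=q_1/2$ and $(\mu_j,a_j,w_j)=(\lambda_j,q_j,0)$, $j\ge1$.

The Jacobian at this solution is nonsingular. To see this, consider a solution of the linearized homogeneous system. The first block of the first equation in (5.1) gives

$$\sum_{i\ne j}\psi_i(\lambda_j)\langle p_i,\delta a_j\rangle p_i+\langle q_j,\delta\mu_j\rangle p_j=0.$$

With the normalization, this yields $\delta a_j=0$ and $\delta\mu_j\perp q_j$. The second block gives $\delta w_j=-\delta\mu_j$. Then (5.2) gives $\delta\mu_{j+1}=\delta\mu_j$. So $\delta\mu_1$ is orthogonal to every $q_j$ and must vanish. All other variations, including $\delta w_0$, then vanish as well.

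By the implicit function theorem, (5.1) has a nonsingular solution for small $\epsilon>0$. We claim that it satisfies, for $j=1,\dots,l$:

1. $\|\mu_j\|<R$, and the map $\lambda\mapsto\mathcal H_\epsilon(\lambda)\xi_{j-1}$ is injective;
2. $\ker\mathcal H_\epsilon(\mu_j)=\mathbb R\xi_j$, and $y_j=\mathcal H_\epsilon(\mu_j)\xi_{j-1}$ is nonzero;
3. $\kappa_j=\langle h'(\xi_{j-1})\xi_j,h(\xi_{j-1})\rangle+\|y_j\|^2\langle\xi_{j-1},\xi_j\rangle$ is positive.

The first two properties hold at $\epsilon=0$ in the variables $(a,w)$, and they persist. For the third, note that $h$ does not depend on $\epsilon$, and that $h'((q_i,0))(q_j,0)$ equals $q_j$ if $i=j$ and $0$ otherwise. As $\epsilon\to0$, the first term of $\kappa_j$ thus tends to $1/2$ for $j=1$ and to $0$ for $j>1$. The second term has a positive limit.

Fix such an $\epsilon$. By the implicit function theorem again, a solution with properties 1–3 exists for every $\mathcal H$ in a neighborhood of $\mathcal H_\epsilon$. This neighborhood is the required open set.

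*The LM iterates follow the chain.* We show by induction that $x^j=\alpha_j\xi_j+O(t^2)$, with $|\alpha_j|$ of exact order $t$. This holds for $j=0$. Assume it for $j-1$, and let $u=(x,\lambda)=(x^{j-1},\lambda^{j-1})$.

By property 1, the estimate is a smooth function of the direction of $x$ near $\pm\xi_{j-1}$. So $\lambda=\mu_j+O(t)$ and $\sigma^2=\alpha_{j-1}^2\|y_j\|^2+O(t^3)$. Let $v$ be the LM step, and put $U=(x,0)+v$, whose primal part is $x^j$. Since $\Phi(u)=\Phi'(u)(x,0)-(0,h(x))$, the normal equations become

$$MU=b,\qquad M=\Phi'(u)^2+\sigma^2I,\qquad b=(\sigma^2x+h'(x)^\top h(x),\,0).$$

Here $b=O(t^3)$, so $U=O(t)$. For $\zeta=(\xi_j,0)$ we have $\langle b,\zeta\rangle=\alpha_{j-1}^3\kappa_j+O(t^4)$ and $\langle M\zeta,\zeta\rangle=O(t^2)$. The Cauchy–Schwarz inequality for $M$ gives

$$\langle b,\zeta\rangle^2\le\langle b,U\rangle\langle M\zeta,\zeta\rangle\le O(t^5)\|x^j\|.$$

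Thus $\|x^j\|$ is of exact order $t$.

Finally, $\|\Phi'(u)U\|^2\le\langle b,U\rangle=O(t^4)$, which implies $\mathcal H(\mu_j)x^j=O(t^2)$. Property 2 completes the induction. ∎

## 6. When the data are not generic

Exceptional problems can have chains of every length. For large $R$, the last part of [6, Example 3.1] is such a problem: the adjustment exchanges two critical multipliers. Varying the weight removes this obstruction under the following assumptions on a critical pair $(\lambda,\xi)$.

**(B1)** The map $w\mapsto Ph''(\bar x)[\xi,w]$ takes $\ker h'(\bar x)$ onto $\operatorname{im}P$. That is, $h$ is 2-regular at $\bar x$ in the direction $\xi$.

**(B2)** There is $\mu\in\Lambda_R$ with $\langle\mathcal H(\mu)\xi,\xi\rangle>0$.

If $\|\lambda\|<R$, then (B2) is equivalent to $h''(\bar x)[\xi,\xi]\notin\operatorname{im}h'(\bar x)$. In that case (B1) and (B2) are exactly the assumptions of [6, Theorem 3.4]. Also, (B2) holds for all critical pairs if some multiplier in $\Lambda_R$ satisfies the second-order sufficient condition.

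**Theorem 6.1.** *Assume (B1) and (B2) for every critical pair with $\lambda\in\Lambda_R$. Then, for every sufficiently small $\theta>0$, the conclusions of Theorem 3.5 hold with $N=m+1$ and $c_k=\theta^{\,k\bmod N}$.*

*Proof.* We must exclude chains of length $m+1$ with weights $\theta,\dots,\theta^m$.

The critical pairs with $\lambda\in\Lambda_R$ form a compact set. By (B1), the linear part of $\mu\mapsto\mathcal H(\mu)\xi$ is injective for each of them. Hence there is $K>0$, independent of the pair, such that

$$\|\mathcal H(\mu)-\mathcal H(\lambda)\|\le K\|\mathcal H(\mu)\xi\|\qquad\text{for all }\mu\in\Lambda(\bar x). \tag{6.1}$$

Move the point $\mu$ in (B2) toward $\lambda$ and use compactness again. This gives $\gamma\in(0,1)$ such that each pair admits $\mu\in\Lambda_R$ with

$$\langle\mathcal H(\mu)\xi,\xi\rangle-\|\mathcal H(\mu)\xi\|^2\ge\gamma. \tag{6.2}$$

Suppose that a chain as above exists, with $\theta\le1/2$. For $j\le m$, put $c=\theta^j$ and $y=\mathcal H(\lambda_{j+1})\xi_j$. In (3.2), compare $\lambda_{j+1}$ with $\lambda_j+c(\mu-\lambda_j)$, where $\mu$ satisfies (6.2) for $(\lambda_j,\xi_j)$. We obtain

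$$c\langle y,\xi_j\rangle-\|y\|^2\ge\gamma c^2.$$

Hence $\|y\|\le c$ and $\langle y,\xi_j\rangle\ge\gamma c$. By (6.1), $\|\mathcal H(\lambda_{j+1})-\mathcal H(\lambda_j)\|\le K\theta^j$.

The last reduced Hessian $H=\mathcal H(\lambda_{m+1})$ therefore satisfies $\|H-\mathcal H(\lambda_{j+1})\|\le2K\theta c$. If $4K\theta\le\gamma$, then $\|H\xi_j\|\le2c$ and $\langle H\xi_j,\xi_j\rangle\ge\gamma c/2$. With $a=\gamma/4$ and $b=16/\gamma$, it follows that

$$\langle(H-acI)(H-bcI)\xi_j,\xi_j\rangle\le c^2\big(4-(a+b)\gamma/2+ab\big)<0.$$

So $H$ has an eigenvalue in $(a\theta^j,b\theta^j)$ for each $j=1,\dots,m$. For $\theta<a/b$ these intervals are disjoint. Then all $m$ eigenvalues of $H$ are positive, which contradicts $H\xi_{m+1}=0$. ∎

## 7. Globalization

Problem (2.3) with $c=1$ is dual to a standard linearized subproblem for the exact penalty function

$$\varphi(x)=f(x)+R\|h(x)\|;$$

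see [8]. It therefore also provides a descent direction. For $\lambda\in\widetilde\Lambda_1(x)$, put

$$p(x)=-L_x(x,\lambda),\qquad\Delta(x)=\|p(x)\|^2+R\|h(x)\|-\langle\lambda,h(x)\rangle\ \ge\|p(x)\|^2.$$

By strict convexity of the squared norm, these quantities do not depend on the choice of $\lambda$. They are continuous in $x$, because $\widetilde\Lambda_1$ is bounded and has a closed graph.

Write $p=p(x)$. By (3.1), $R\|h(x)+h'(x)p\|=\langle\lambda,h(x)+h'(x)p\rangle$. Hence

$$\langle f'(x),p\rangle+R\|h(x)+h'(x)p\|-R\|h(x)\|=-\Delta(x).$$

Convexity of the norm now gives, uniformly for $\alpha\in[0,1]$ and $x$ in bounded sets,

$$\varphi(x+\alpha p)\le\varphi(x)-\alpha\Delta(x)+O(\alpha^2\|p\|^2). \tag{7.1}$$

If $\Delta(x)=0$, then $x$ is stationary for $\varphi$. If $x$ is also feasible, it is a stationary point of (2.1).

The following scheme is a variant of the watchdog technique [1].

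**Algorithm 7.1.** Choose $x^0$. For $k=0,1,\dots$:

1. Let $\hat x^k=x^k+\alpha p(x^k)$, with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $\varphi(\hat x^k)\le\varphi(x^k)-\alpha\Delta(x^k)/2$.
2. Let $\check x^k$ be the result of $2(l+1)$ iterations of Algorithm 2.1 with unit weights, started at $x^k$.
3. Let $x^{k+1}$ be whichever of $\hat x^k$ and $\check x^k$ has the smaller value of $\varphi$.

**Theorem 7.2.** *Every accumulation point $\bar x$ of a sequence generated by Algorithm 7.1 satisfies $\Delta(\bar x)=0$. Suppose in addition that $\bar x$ is feasible, that (2.4) holds, and that there is no chain of length $l+1$ at $\bar x$. (For $l<n$, the last condition holds outside the set $\mathcal E$ of Theorem 4.3.) Then the entire sequence converges to $\bar x$, and $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^2)$.*

*Proof.* The values $\varphi(x^k)$ are nonincreasing and tend to $\varphi(\bar x)$. By (7.1), the step sizes are bounded away from zero near $\bar x$. So there is $\beta>0$ such that, whenever $x^k$ is close to $\bar x$,

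$$\varphi(x^k)-\varphi(\bar x)\ge\varphi(x^k)-\varphi(x^{k+1})\ge\beta\Delta(x^k). \tag{7.2}$$

This gives $\Delta(\bar x)=0$.

Under the additional assumptions, (3.1) and Lemma 3.1 yield $\sigma(x,\lambda)=O(\|p(x)\|+\|x-\bar x\|^2)$ for $\lambda\in\widetilde\Lambda_1(x)$. Lemma 3.4(a) then gives $\|x-\bar x\|^2=O(\Delta(x))$.

Let $t_k=\|x^k-\bar x\|$ be small. Both candidates for $x^{k+1}$ lie within $O(t_k)$ of $\bar x$. Two applications of (3.6) give $\|\check x^k-\bar x\|=O(t_k^4)$. By (7.2) at index $k+1$ and the local Lipschitz continuity of $\varphi$,

$$t_{k+1}^2=O\big(\varphi(x^{k+1})-\varphi(\bar x)\big)=O\big(\varphi(\check x^k)-\varphi(\bar x)\big)=O(t_k^4).$$

Some iterate is as close to $\bar x$ as required, and the assertion follows by induction. ∎

## 8. Conclusions

The dual estimate of [6] does not avoid critical multipliers, but for generic data it cannot produce more than $d$ slow steps in a row near the stationary point. With the two safeguards used here and $l<n$, this gives $(d+1)$-step quadratic convergence from a full primal neighborhood, and the number $d+1$ is sharp.

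We have not treated inequality constraints or the generic length of chains for $l\ge n$. It also remains open whether the sSQP iteration without safeguards converges fast from most starting points near $\bar x$. Example 2.2 shows that its linear system can be singular arbitrarily close to $\bar x$.
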